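# A Slow-Change Law for Bounded SGD on Subanalytic Losses, Including ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hash-based training methods such as MONGOOSE rest on the observation that weights change slowly. We prove a nearly optimal form of this observation without convexity or smoothness. Consider SGD with bounded unbiased noise on a locally Lipschitz subanalytic loss, such as that of a ReLU network on a finite dataset. If the iterates stay in a fixed ball, then with high probability $T$ steps of size $\eta$ cause $O(1+\eta^2T^{1+\epsilon})$ rehashes at any fixed tolerance. Noise alone can cause $\Omega(\eta^2T)$. The same analysis shows that bounded SGD iterates converge almost surely for step sizes $t^{-p}$ with any $p\in(1/2,1)$, and the threshold $1/2$ is sharp. The constants depend on the loss, the ball and $\epsilon$, and are not explicit. For convex losses we also give an explicit bound that is independent of the width.

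## Table of Contents

- A Slow change in training
- B The slow-change law
- C Constructing test fields
- D Convex layers
- E Related work
- F Discussions

## A SLOW CHANGE IN TRAINING

An index over neurons must be repaired when the neurons move. Chen et al. (2021) observed that weights move quickly at first and slowly afterwards. They built a scheduler whose cost is proportional to assumed bounds on the drift and variance of one step. This leaves open how slowly training really changes the weights.

Adding up $T$ steps of size $\eta$ gives $O(\eta T)$ repairs. On a nonsmooth loss the gradient need not become small, so adding up drifts cannot do better. A random walk needs only about $\eta^2T$ repairs. We show that SGD is almost as slow as the random walk.

**Settings.** The vector $x\in\mathbb R^D$ holds all parameters, and neurons are disjoint blocks of its coordinates. The loss is $F$, and $\mathcal G(x)$ is a nonempty set of generalized gradients. SGD runs $x_{t+1}=x_t-\eta_t\hat g_t$.

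**Assumption A.1** (Loss and noise). *For every closed ball $X$ there is $G\ge1$ such that:*

1. *The graphs of $F$ and $\mathcal G$ over $X$ are subanalytic. On $X$, the function $F$ is $G$-Lipschitz and $\mathcal G$ is bounded by $G$.*
2. *For every $C^1$ curve $y$ in $X$ and almost every $s$, we have $(F\circ y)'(s)=\langle g,y'(s)\rangle$ for all $g\in\mathcal G(y(s))$.*
3. *Whenever $x_t\in X$, we have $|\hat g_t|\le G$ and $g_t:=\mathbb E[\hat g_t\mid\text{past}]\in\mathcal G(x_t)$.*

The assumption covers independently sampled minibatches from a finite dataset, for any network and loss composed of affine maps, products, maxima, and functions analytic near the range of their arguments. This includes ReLU, GELU, attention, regularized layer normalization and cross-entropy. Part 2 holds for the output of backpropagation (Bolte & Pauwels, 2021) and for the Clarke subdifferential (Davis et al., 2020).

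The *lazy scheduler* with tolerance $\lambda$ rehashes a neuron once it is at distance at least $\lambda$ from its stored copy. Define
$$\mathrm{Var}_2(x)=\max_{0\le t_0<\dots<t_k\le T}\Big(\sum_i|x_{t_{i+1}}-x_{t_i}|^2\Big)^{1/2}.$$
Each neuron is rehashed at most $\mathrm{Var}_2(x)^2/\lambda^2$ times. The same bound counts full rebuilds of a learned index, if we rebuild whenever any neuron has moved by $\lambda$.

**Results.** Under Assumption A.1, a bounded trajectory splits with high probability into descent phases of total variation $\mathrm{Var}_2=O(1)$ and a bounded number of plateaus. On a plateau the motion is diffusive up to a factor $T^\epsilon$. At the standard step size $\eta=T^{-1/2}$, this gives $O(T^\epsilon)$ rehashes instead of $O(\sqrt T)$ (Theorem B.1).

With step sizes $t^{-p}$ and $1/2<p<1$, bounded iterates converge, so rehashing eventually stops (Theorem B.2). To our knowledge, convergence of the iterates with nonvanishing noise was previously known for $p>2/3$ on general analytic losses. On general nonsmooth subanalytic losses it was known only for steps of order $1/t$.

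## B THE SLOW-CHANGE LAW

This section proves the main results, with two geometric lemmas deferred to Section C.

- Section B.1 states the theorems.
- Section B.2 derives them from three deterministic lemmas.
- Section B.3 collects the tools behind those lemmas.
- Sections B.4, B.5 and B.6 bound the movement of $x$, the rise of $F$, and the descent phases.
- Section B.7 gives examples.

### B.1 MAIN RESULTS

**Theorem B.1** (Slow change). *Suppose Assumption A.1 holds. For every ball $X$ and $\epsilon>0$ there is $C$ with the following property. Run $T\ge1$ steps of constant size $\eta\le1$, and let $q\in(0,1/2)$. With probability at least $1-q$, either some iterate lies outside $X$, or*
$$\mathrm{Var}_2(x)^2\le C\big(1+\eta^2T^{1+\epsilon}\log(1/q)\big)$$
*and*
$$F(x_t)-F(x_s)\le C\eta T^\epsilon\log(1/q)\qquad\text{for all }s<t\le T.$$

**Theorem B.2** (Convergence of the iterates). *Suppose Assumption A.1 holds and $\eta_t=\eta_0(t+1)^{-p}$ with $p\in(0,1)$. Almost surely on the event that $(x_t)$ is bounded:*

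1. *$F(x_t)$ has a limit $F_\infty$, and $|F(x_t)-F_\infty|=O(t^{-p+\epsilon}+t^{-(1-p)})$ for every $\epsilon>0$.*
2. *If $p>1/2$, then $x_t$ converges.*

### B.2 PROOF OF THEOREMS B.1 AND B.2

The idea is to pair the update with a slowly varying vector field $v$ for which $\langle g_t,v(x_t)\rangle$ is nearly a constant $\varphi$. Over a window with total step size $\tau$, this gives $\langle v,\Delta x\rangle+\tau\varphi\approx0$. If $(v,\varphi)$ can be chosen close to $(\Delta x,\Delta F)$, we obtain
$$|\Delta x|^2+\tau\,\Delta F\approx0 .$$
So the loss cannot rise, and the weights cannot move unless the loss falls.

Such a field need not exist. When it does not, we find a field in a new direction and pass to a smaller window. The dimension limits how often this can happen.

**Notation.** Write $F_t=F(x_t)$. A *window* is an interval $[s,t]$ of times, and its length is $t-s$. Constants $C,c>0$ may depend on $F,\mathcal G,G,X$ and on exponents already fixed. They never depend on $\eta$, $\kappa$, $T$ or the trajectory.

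**Definition B.3** (Run). *Let $\eta\le1$ and $\kappa\ge\eta G$. A run is a sequence $x_0,\dots,x_T\in X$ with*
$$x_{t+1}=x_t-\eta_tg_t+\xi_{t+1}-\xi_t,\qquad g_t\in\mathcal G(x_t),\qquad \eta_t\in[\eta/2,\eta],$$
*where $|\xi_t-\xi_s|\le\kappa\sqrt{t-s}$ for all $s<t$. Its noise level is $\nu=\kappa^2/\eta$.*

Note that $\nu\ge\eta$. One step changes $x$ by at most $2\kappa$ and $F$ by at most $2\nu$.

**Lemma B.4** ($x$ move). *Let $\alpha\in(1/2,1)$ and $h>0$. If $F_i$ stays in an interval of length $h$ on a window $J$ of a run, then for all $s<t$ in $J$,*
$$|x_t-x_s|\le C(\kappa+\eta^\alpha h^{1-\alpha})(t-s)^\alpha .$$

For $h\ge\nu$ this implies
$$|x_t-x_s|\le C\sqrt{\eta h}\,(t-s)^\alpha. \tag{1}$$

**Lemma B.5** ($F$ rise). *For every $\epsilon>0$, each run satisfies $F_t-F_s\le C\nu T^\epsilon$ for all $s<t$.*

**Lemma B.6** (Descent). *There are a finite set $V\subset\mathbb R$ and $\beta\in(0,1/2]$ such that, for every $\gamma\in(0,\beta/2]$, each run with $T\ge1/\eta$ splits into consecutive windows of two kinds.*

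- *There are at most $|V|$ plateaus. On each, $F_i$ stays within $C\nu T^{2\gamma}$ of one point of $V$.*
- *Every other window is a round with a level $a\in\{1,\frac12,\frac14,\dots\}$. A round of level $a$ starts with $\mathrm{dist}(F_s,V)\le a$, has length at most $2a^{2\beta-1}/\eta$, and has $\mathrm{Var}_2\le a^\beta$. At most $Ca^{-\gamma}$ rounds have level $a$.*

#### B.2.1 CONSTANT STEP SIZE

Let $\xi$ sum the martingale differences $\eta(g_t-\hat g_t)$ until the iterates leave $X$. Apply Azuma's inequality to every coordinate and window. With probability $1-q$, a trajectory that stays in $X$ is a run with $\kappa=C\eta\sqrt{\log(T/q)}$. Lemma B.5 then gives the second claim of Theorem B.1.

If $T<1/\eta$, then $\mathrm{Var}_2(x)\le G+\kappa\sqrt T$ directly. Otherwise,
$$\mathrm{Var}_2(x)\le\sum_{\text{rounds}}\mathrm{Var}_2+\sum_{\text{plateaus}}\mathrm{Var}_2\le C\sum_aa^{\beta-\gamma}+C\kappa T^{1/2+2\gamma}.$$
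The first step uses subadditivity of $\mathrm{Var}_2$ over consecutive windows. The second uses Lemma B.6 and Eq. 1 with $\alpha=1/2+\gamma$. The sum over $a$ is bounded, so taking $\gamma$ small proves Theorem B.1. □

#### B.2.2 DECAYING STEP SIZES

By a countable union, it suffices to consider trajectories that stay in one ball $X$. Cut time into blocks $[T,2T]$ with $T$ a power of two. By Azuma's inequality and Borel–Cantelli, almost surely every late block is a run with $\eta=\Theta(T^{-p})$ and $\nu\le CT^{-p}\log T$.

**Bounding the loss.** Fix $\epsilon\in(0,p)$. Summing Lemma B.5 over blocks gives
$$F_t-F_s\le CT^{-p+\epsilon}\qquad(T\le s<t). \tag{2}$$
Hence $F_t$ converges, and $F_t\ge F_\infty-CT^{-p+\epsilon}$ for $t\ge T$.

A block has total step size at least $cT^{1-p}$. By Lemma B.6, its rounds of level at least $a$ account for at most $Ca^{2\beta-1-\gamma}\le Ca^{\beta-1}$ of this. So, for small $\gamma$, each late block contains a time at which
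$$\mathrm{dist}(F_t,V)\le h_T:=C\big(T^{-p+\epsilon}+T^{-(1-p)/(1-\beta)}\big).$$
Thus $F_\infty\in V$, and $F_\infty$ is eventually the point of $V$ nearest to $F_t$. Eq. 2 now gives $|F_t-F_\infty|\le Ch_T$ for all $t\ge2T$. This proves part 1.

**Bounding the iterates.** Take $\epsilon<1/2$. By Eq. 1, the trajectory on $[2T,4T]$ has diameter at most
$$CT^\epsilon\sqrt{T^{1-p}h_T}\le C\Big(T^{\frac12-p+\frac{3\epsilon}2}+T^{\epsilon-\frac{(1-p)\beta}{2(1-\beta)}}\Big).$$
For $p>1/2$ and small $\epsilon$, both exponents are negative. The diameters are summable, so $(x_t)$ is Cauchy. □

### B.3 TEST FIELDS

**Lemma B.7** (Testing). *Let $[s,t]$ be a window of length $n$ in a run, and let $\tau=\sum_{s\le i<t}\eta_i$. Suppose $|x_j-x_i|$ and $|\xi_j-\xi_i|$ are at most $A|j-i|^\alpha$ on it, where $\alpha>1/2$. Let $v$ be $L$-Lipschitz with $|\langle g_i,v(x_i)\rangle-\varphi|\le\Delta$ for $s\le i<t$. Then*
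$$\big|\langle v(x_s),x_t-x_s\rangle+\tau\varphi\big|\le|v(x_s)|\,\kappa\sqrt n+\tau\Delta+CLA^2n^{2\alpha}.$$

*Proof.* Put $y_i=x_i-\xi_i$. The sum $\sum_{s\le i<t}\langle v(x_i),y_{i+1}-y_i\rangle$ is within $\tau\Delta$ of $-\tau\varphi$. It therefore suffices to bound $R(s,t)$, where
$$R(i,k)=\sum_{i\le l<k}\langle v(x_l)-v(x_i),y_{l+1}-y_l\rangle .$$
This vanishes on windows of length one, and for $i<j<k$,
$$R(i,k)=R(i,j)+R(j,k)+\langle v(x_j)-v(x_i),y_k-y_j\rangle .$$
Repeated bisection gives $|R(s,t)|\le\sum_{l\ge0}2^l\cdot2LA^2(2n/2^l)^{2\alpha}\le CLA^2n^{2\alpha}$. □

The next two lemmas supply the fields and are proved in Section C. Write $z(y)=(y,F(y))$. For $r,h>0$, equip $\mathbb R^{D+1}$ with the norm
$$\|(u,\varphi)\|_{r,h}=\big(|u|^2/r^2+\varphi^2/h^2\big)^{1/2}.$$

**Lemma B.8** (A near pair or a new direction). *There are constants $N,\Gamma,C_0\ge2$ with the following property. Take any $r,h>0$, any subspace $E\subseteq\mathbb R^{D+1}$ and any $\theta\in(0,1)$. Put $\mu=(\theta/C_0)^2$, and measure distances in $\|\cdot\|_{r,h}$. If $y_1,\dots,y_N\in X$ and the points $z(y_k)$ lie in a ball of radius 3, then one of the following holds.*

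1. *Some $k\ne l$ satisfy $\mathrm{dist}(z(y_k)-z(y_l),E)\le\theta$.*
2. *There are an index $k$, a number $\varphi$ and a $\Gamma$-Lipschitz field $v:X\to\mathbb R^D$ such that $\zeta=(v(y_k),\varphi)$ has $\|\zeta\|\le1$ and $\mathrm{dist}(\zeta,E)\ge\mu$, and*
$$|\langle g,v(y)\rangle-\varphi|\le|F(y)-F(y_k)|\qquad(y\in X,\ g\in\mathcal G(y)).$$

In case 2, $\|e+\chi\zeta\|$ is at least both $\mu|\chi|$ and $\|e\|-|\chi|$. Hence
$$\|e+\chi\zeta\|\ge\tfrac\mu3(\|e\|+|\chi|)\qquad(e\in E,\ \chi\in\mathbb R). \tag{3}$$

**Lemma B.9** (A transversal field). *There are a finite set $V$ and $\beta\in(0,1/2]$ such that every $\ell\in F(X)\setminus V$ has $a:=\mathrm{dist}(\ell,V)\le1$ and admits a $C$-Lipschitz field $v$ on $X$ with*
$$|v(y)|\le2a^\beta,\qquad|\langle g,v(y)\rangle-a|\le C|F(y)-\ell|\qquad(y\in X,\ g\in\mathcal G(y)).$$

**Lemma B.10** (Subdivision). *Let $K$ be a positive multiple of $4N$. Suppose a real sequence $d_i$ on a window of length $n$ starts at 0, ends at or above 1, and has increments at most $1/K$ in absolute value. Then there are $N$ non-overlapping subwindows, ordered in time, such that:*

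- *each has length at most $4Nn/K$;*
- *on each, $d$ rises by at least $1/K$ and stays between its starting value and that value plus $3/K$;*
- *each starting value exceeds the previous one by at least $1/(2N)$.*

*Proof.* For $0\le l<K/2$, let $t_l$ be the first time with $d\ge(2l+2)/K$. Let $s_l$ be the last earlier time with $d\le(2l+1)/K$. Then $t_{l-1}\le s_l$ for $l\ge1$, and $2l/K<d_{s_l}\le(2l+1)/K$. The windows $[s_l,t_l]$ have the second property. Split them into $2N$ equal consecutive groups, and take the shortest window from every second group. □

### B.4 BOUNDING $x$ MOVE

*Proof of Lemma B.4.* Put $b=\kappa+\eta^\alpha h^{1-\alpha}$. Let $A$ be the maximum of $|x_t-x_s|/(t-s)^\alpha$ over windows in $J$. Suppose $A/b$ exceeds a large constant, fixed at the end. For a field $v$, define the seminorm
$$\mathrm{cost}(v)=\max\Big\{\mathrm{Lip}(v),\ \max_{\text{steps }i\text{ of }J}|\langle g_i,v(x_i)\rangle|/h\Big\}.$$

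**Invariant.** Stage $j$ consists of a window $[s,t]\subseteq J$ of length $n$, a radius $r$, and a $j$-dimensional space $\mathcal V$ of fields, such that:

- $|x_t-x_s|\ge r\ge\rho_jAn^\alpha$, and $|x_i-x_s|\le2r$ on the window;
- $v\mapsto v(x_s)$ is injective on $\mathcal V$, and $\mathrm{cost}(v)\le\delta_j|v(x_s)|/r$ for $v\in\mathcal V$.

Here $\rho_j\in(0,1]$ and $\delta_j\le c_1\rho_j^2$ are constants, and $c_1$ is a small constant independent of $j$. At stage 0, take a window attaining $A$, with $r=An^\alpha$, $\rho_0=1$, $\delta_0=0$ and $\mathcal V=\{0\}$.

Consider stage $j$. We have $\rho_jAn^\alpha\le\eta Gn+\kappa\sqrt n$. Since $A/b$ is large, this forces $\eta n\ge h$, and therefore
$$\eta nh\le b^2n^{2\alpha}\le A^2n^{2\alpha}\le r^2/\rho_j^2. \tag{4}$$

Apply Lemma B.10 to $d_i=|x_i-x_s|/r$, with a constant $K=K_j$ chosen below. The increments are at most $2b/(\rho_jA)\le1/K$. Let $E=\{v(x_s):v\in\mathcal V\}$. Apply Lemma B.8 to the starting points of the $N$ subwindows, with norm $\|\cdot\|_{r,h}$, subspace $E\times\mathbb R$ and $\theta=1/(8N)$.

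**Case 1.** There are times $s'<t'$ such that $\Delta x=x_{t'}-x_{s'}$ is within $\theta r$ of $E$, and $r/(2N)\le|\Delta x|\le4r$.

Choose $v\in\mathcal V$ whose value at $x_s$ is the projection of $\Delta x$ on $E$. Then $\mathrm{cost}(v)\le4\delta_j$, and
$$|v(x_{s'})-\Delta x|\le(\theta+8\delta_j)r\le|\Delta x|/2 .$$
Lemma B.7 with $\varphi=0$, followed by Eq. 4, gives
$$\frac{r^2}{8N^2}\le\langle v(x_{s'}),\Delta x\rangle\le Cr\kappa\sqrt n+C\delta_j\big(\eta nh+A^2n^{2\alpha}\big)\le Cr^2\Big(\frac b{\rho_jA}+c_1\Big).$$
This is impossible for small $c_1$ and large $A/b$.

**Case 2.** We obtain a field $v^*$ based at the start $s'$ of one subwindow. Its number $\varphi$ satisfies $|\varphi|\le h$, so $\mathrm{cost}(v^*)\le\Gamma$.

For $v\in\mathcal V$ we have $|v(x_{s'})-v(x_s)|\le2\delta_j|v(x_s)|$. Taking $c_1\le\mu/24$ and using Eq. 3 in $\mathbb R^D$,
$$|(v+\chi v^*)(x_{s'})|\ge\frac\mu4\big(|v(x_s)|+|\chi|r\big)\ge\frac{\mu r}{4\Gamma}\,\mathrm{cost}(v+\chi v^*).$$

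Add $v^*$ to $\mathcal V$ and put $r'=r/K$. End the new window at the first time that $x_i$ is at distance at least $r'$ from $x_{s'}$. Its length is at most $4Nn/K$, and its last step is at most $r'$. The invariant holds with
$$\delta_{j+1}=\frac{4\Gamma}{\mu K},\qquad\rho_{j+1}=\frac{\rho_jK^{\alpha-1}}{4N}.$$
The ratio $\delta_{j+1}/\rho_{j+1}^2$ is proportional to $K^{1-2\alpha}$. Because $\alpha>1/2$, a large $K_j$ makes it at most $c_1$.

**Conclusion.** Choose $K_0,\dots,K_D$ in turn, and then choose the lower bound on $A/b$. The construction reaches stage $D$, where $E=\mathbb R^D$ and Case 2 is also impossible. This contradicts Lemma B.8, so $A\le Cb$. □

### B.5 BOUNDING $F$ RISE

*Proof of Lemma B.5.* Fix a small $\epsilon'>0$. Put $\alpha=1/2+\epsilon'$ and $\Lambda=CT^{\epsilon'}$, where $C\ge1$ is the constant of Eq. 1.

**Climbs.** In a window where $F$ rises, choose a subwindow $I=[s,t]$ maximizing $(F_t-F_s)/(t-s)^{\epsilon'}$. Call it a *climb*, with height $h=F_t-F_s$ and length $n$. Maximality gives three properties.

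- The height is at least $1/\Lambda$ times the original rise.
- We have $F_s\le F_i\le F_t$ on $I$.
- Every subwindow of $I$ with rise at least $h/(2N)$ has length at least $(2N)^{-1/\epsilon'}n$.

Put $r=\Lambda\sqrt{\eta hn}$ and $\|\cdot\|_I=\|\cdot\|_{r,h}$. If $h\ge\nu$, Eq. 1 shows that the trajectory on $I$ has diameter at most $r$, and that Lemma B.7 applies with $An^\alpha\le r$. Define
$$\mathrm{cost}_I(v,\varphi)=\max\Big\{\mathrm{Lip}(v),\ \max_{s\le i<t}|\langle g_i,v(x_i)\rangle-\varphi|/h\Big\}.$$

**Invariant.** Take $\theta=c_2\Lambda^{-2}$ with $c_2$ small, so that $\mu=\Theta(\Lambda^{-4})$. Let $K$ be $C_1\Lambda^{5D+9}$ rounded up to a multiple of $4N$, with $C_1$ large. Suppose some window has rise at least $2\nu(K\Lambda)^{D+2}$.

Stage $j\le D+1$ consists of a climb $I=[s,t]$ and a $j$-dimensional space $\mathcal V$ of pairs $(v,\varphi)$, such that:

- $h\ge2\nu K(K\Lambda)^{D+1-j}$;
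- the map $(v,\varphi)\mapsto(v(x_s),\varphi)$ is injective on $\mathcal V$;
- $\mathrm{cost}_I(v,\varphi)\le\delta_j\|(v(x_s),\varphi)\|_I$ on $\mathcal V$, where $\delta_j\le C\Lambda^{5j}/K$.

The last constant will not depend on $C_1$, so we may assume $\delta_j\le\mu/24$. At stage 0, take a climb in the given window, $\mathcal V=\{0\}$ and $\delta_0=0$.

At stage $j$, apply Lemma B.10 to $d_i=(F_i-F_s)/h$. Then apply Lemma B.8 to the $N$ starting points, with norm $\|\cdot\|_I$ and $E=\{(v(x_s),\varphi):(v,\varphi)\in\mathcal V\}$.

**Case 1.** There are times $s'<t'$ whose increment $(\Delta x,\Delta F)$ is within $\theta$ of $E$, with $\Delta F\ge h/(2N)$. By the third property of climbs, the total step size $\tau$ between them is at least $c\eta n$.

Choose $(v,\varphi)\in\mathcal V$ representing the projection of the increment on $E$. Its cost is at most $2\delta_j$. Moreover,
$$\varphi\ge h/(4N),\qquad|v(x_{s'})-\Delta x|\le(\theta+2\delta_j)r .$$
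In particular $\langle v(x_{s'}),\Delta x\rangle\ge-(\theta+2\delta_j)r^2$. Lemma B.7 gives
$$c\,\eta nh\le\tau\varphi\le C(\theta+\delta_j)r^2+Cr\kappa\sqrt n=C\,\eta nh\Big((\theta+\delta_j)\Lambda^2+\Lambda\sqrt{\nu/h}\Big).$$
Since $\delta_j\le\theta$ and $h\ge2K\nu$, this is impossible for small $c_2$ and large $C_1$.

**Case 2.** We obtain a pair $(v^*,\varphi^*)$ based at the start $s^*$ of one subwindow. Choose a climb $I'=[s',t']$ inside that subwindow. Its height and length satisfy
$$\frac h{K\Lambda}\le h'\le\frac{3h}K,\qquad n'\le\frac{4Nn}K .$$
These bounds give
$$\|\cdot\|_{I'}\ge cK\|\cdot\|_I,\qquad\mathrm{cost}_{I'}\le K\Lambda\,\mathrm{cost}_I,\qquad\mathrm{cost}_{I'}(v^*,\varphi^*)\le C\Lambda . \tag{5}$$
The last inequality uses $|F_i-F_{s^*}|\le3h/K$ on the subwindow.

Eq. 1 on the subwindow gives $|x_{s'}-x_{s^*}|\le Cr/K$. So the value of $(v^*,\varphi^*)$ at $x_{s'}$ is within $C/K\le\mu/24$ of $\zeta$ in $\|\cdot\|_I$. An old pair with value $e$ at $x_s$ has value within $\delta_j\|e\|_I$ of $e$ at $x_{s'}$.

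Consider that old pair plus $\chi(v^*,\varphi^*)$. By Eqs. 3 and 5, its value at $x_{s'}$ has $I'$-norm at least $cK\mu(\|e\|_I+|\chi|)$. Its cost on $I'$ is at most $K\Lambda\delta_j\|e\|_I+C\Lambda|\chi|$. The enlarged space therefore satisfies the invariant with
$$\delta_{j+1}\le\frac{C\Lambda}\mu\Big(\delta_j+\frac1K\Big)\le C\Lambda^5\Big(\delta_j+\frac1K\Big).$$

**Conclusion.** At stage $D+1$ we have $E=\mathbb R^{D+1}$, so both cases are impossible. Hence every rise is less than
$$2\nu(K\Lambda)^{D+2}\le C\nu T^{5(D+2)^2\epsilon'}.$$
Taking $\epsilon'$ small finishes the proof. □

### B.6 BOUNDING THE DESCENT

*Proof of Lemma B.6.* Take $V$ and $\beta$ from Lemma B.9. Choose $\alpha\in(1/2,1)$ with $(2\alpha-1)(1-\beta)=\gamma(1-\alpha)$. Then
$$2\alpha-1\le\gamma,\qquad\alpha(2\beta-1)+(1-\alpha)(1+\gamma)=\beta. \tag{6}$$
By Lemma B.5, all rises are at most some $H=C\nu T^\gamma$, and we take $H\ge2\nu$. Choose a small constant $c_3$, and then put $a_0=C_2\nu T^{2\gamma}$ with $C_2$ large. We construct the windows from left to right. Let $s<T$ be the current time.

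**Plateaus.** Suppose $|F_s-\omega|\le a_0$ for some $\omega\in V$. End the window one step after the last time with $|F_i-\omega|\le a_0$, or at $T$ if that comes first. Since rises are at most $H$, we have $|F_i-\omega|\le a_0+H$ throughout. Each $\omega$ is used at most once.

**Rounds.** Otherwise, let $a$ be the level with $a/2<\mathrm{dist}(F_s,V)\le a$. Put
$$h=c_3a^{1+\gamma},\qquad n=\lceil a^{2\beta-1}/\eta\rceil\le2a^{2\beta-1}/\eta .$$
Since $a>a_0\ge1/T$, we have $h\ge2H$. End the round at the first time with $|F_t-F_s|>h$, or at $T$.

The loss varies by at most $4h$ on the round. By Lemma B.4, both $x$ and $\xi$ are $\alpha$-Hölder there, with constant $A=C(\kappa+\eta^\alpha h^{1-\alpha})$. Eq. 6 gives
$$r:=A\min(n,T)^\alpha\le C\Big(\sqrt{\nu T^\gamma/a}+c_3^{1-\alpha}\Big)a^\beta .$$
The choice of $c_3$ and $C_2$ makes $r/a^\beta$ as small as we like.

Suppose the round has at least $n$ steps. Apply Lemma B.7 to the first $n$ of them, using the field of Lemma B.9 for $\ell=F_s$. This yields
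$$a^{2\beta}/4\le\tau\,\mathrm{dist}(F_s,V)\le4a^\beta r+C\eta nh+Cr^2 .$$
The right side is a small multiple of $a^{2\beta}$, a contradiction. So the round has fewer than $n$ steps. Since $2\alpha>1$, its variation $\mathrm{Var}_2$ is at most $r\le a^\beta$.

**Counting rounds.** A round that ends before $T$ must end with $F_t<F_s-h$, because $H<h$. All later values are then below $F_s-h/2$. The starting values of rounds of level $a$ are therefore $h/2$-separated, and they lie within $a$ of $V$. There are at most $Ca/h=O(a^{-\gamma})$ of them. □

### B.7 EXAMPLES

**Sharpness.** Let $F(x)=(|x|^2-1)^2$ on $\mathbb R^2$ and $|x_0|=1$. Take $\hat g_t=\nabla F(x_t)\pm x_t^\perp$ with independent fair signs, where $x^\perp$ is $x$ rotated by a right angle. For small steps the radius is deterministic and stays close to 1. The angle makes independent symmetric steps of size $\Theta(\eta_t)$.

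For constant $\eta\le\lambda\le1$ and $T\ge C\lambda^2/\eta^2$, the expected number of rehashes of this neuron is $\Omega(\eta^2T/\lambda^2)$. For $p\le1/2$ we have $\sum\eta_t^2=\infty$, and the bounded iterates almost surely fail to converge. So the variation bound is optimal up to $T^\epsilon$, and the condition $p>1/2$ cannot be weakened.

**Comparison with per-step bounds.** Take $T=\eta^{-2}$ and independent gradient noise $\pm1$. For $F(x)=x^2/2$, the accumulated drift $\sum_t\eta|g_t|$ has expected order $\eta^{-1/2}$. For $F(x)=|x|$ it has order $\eta^{-1}$. A guarantee proportional to the drift, such as that of Chen et al. (2021, Theorem B.1), inherits these factors. Our Theorem B.1 gives $O(\eta^{-\epsilon})$ for every $\epsilon>0$.

## C CONSTRUCTING TEST FIELDS

### C.1 PRELIMINARIES

*Definable* means definable in the structure $\mathbb R_{\rm an}$, which contains all bounded subanalytic sets. We use the following standard facts (van den Dries & Miller, 1996; van den Dries, 1998).

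- **Closure and choice.** First-order formulas in definable sets give definable sets. A point can be chosen definably from each nonempty member of a definable family.
- **Cells.** Each member of a definable family splits into a bounded number of cells. Each cell is a point or is homeomorphic to an open cube, definably in the parameters.
- **One variable.** Each function in a definable family of one-variable functions is $C^1$, monotone and of constant sign between a bounded number of breakpoints.
- **Growth.** A definable function of one variable grows at most polynomially at infinity. It has a convergent Puiseux expansion on each side of a point.

We also use the finiteness principle for Lipschitz selections. Put $m=2^D$.

**Theorem C.1** (Fefferman & Shvartsman, 2018). *Assign a nonempty compact convex set $\mathcal K(y)\subset\mathbb R^D$ to each point $y$ of a metric space. Suppose every subset of at most $m$ points admits an $L$-Lipschitz map with $v(y)\in\mathcal K(y)$. Then the whole space admits such a map with Lipschitz constant $\Gamma L$, where $\Gamma$ depends only on $D$.*

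**Lemma C.2** (Logarithmic derivatives). *For each definable family of functions of one variable there is $C$ such that, for every member $f$ and every $M>0$, the set $\{s:|f'(s)|>M|f(s)|\}$ has measure at most $C/M$.*

*Proof.* Up to finitely many points, this set is a union of boundedly many intervals on which $f$ is $C^1$ and nonzero. Suppose the claim fails. Then for every real $k>0$, some member $f$ is $C^1$ and nonzero on an interval $[s,s']$ where $|f'/f|\ge k/(s'-s)$.

Choose $f,s,s'$ definably in $k$. The larger of $|f(s)/f(s')|$ and its reciprocal is a definable function of $k$ that is at least $e^k$. This contradicts polynomial growth. □

### C.2 PROOF OF LEMMA B.8

**Definition of $\sigma$.** For $y_0\in X$, let $\sigma(y_0)$ be the set of pairs $(u_0,\varphi)$ with the following property. For all $y_1,\dots,y_m\in X$ there are $u_1,\dots,u_m\in\mathbb R^D$ such that
$$\begin{aligned}|u_i-u_j|&\le|y_i-y_j|&&(0\le i,j\le m),\\ |\langle g,u_i\rangle-\varphi|&\le|F(y_i)-F(y_0)|&&(1\le i\le m,\ g\in\mathcal G(y_i)).\end{aligned} \tag{7}$$
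The family $\sigma$ is definable.

Given $(u_0,\varphi)\in\sigma(y_0)$, apply Theorem C.1 to
$$\mathcal K(y)=\big\{u:\ |u-u_0|\le|y-y_0|,\ \ |\langle g,u\rangle-\varphi|\le|F(y)-F(y_0)|\ \text{ for all }g\in\mathcal G(y)\big\}.$$
This gives a $\Gamma$-Lipschitz field with $v(y_0)=u_0$ that satisfies the inequality in case 2 of Lemma B.8. So it suffices to find a suitable element of $\sigma$.

**Lemma C.3** (Velocities of curves). *For each definable family of curves $y_0:[0,1]\to X$ there is $C$ such that, for every member and every $M>0$,*
$$(z\circ y_0)'(s)/M\in\sigma(y_0(s))$$
*for all $s$ outside a set of measure $C/M$.*

*Proof.* Call $s$ bad if the derivative exists and the inclusion fails. For each bad $s$, choose points $y_1(s),\dots,y_m(s)$ for which Eq. 7 has no solution. Make this choice definably in $s$, $M$ and the curve. For other $s$, put $y_i(s)=y_0(s)$.

Apply Lemma C.2 to the coordinates of $y_i-y_j$ and to the functions $F(y_i)-F(y_0)$. Since $M$ is one of the parameters of this family, the constant does not depend on $M$. Outside a set of measure $C/M$, all these functions satisfy $|f'|\le M|f|$, and the chain rule of Assumption A.1 holds for every $y_i$.

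At such an $s$, the vectors $u_i=y_i'(s)/M$ solve Eq. 7 with $\varphi=(F\circ y_0)'(s)/M$. So $s$ is not bad. □

*Proof of Lemma B.8.* Let $Z$ be the set of $y\in X$ such that $z(y)$ is in the given ball and every $\zeta\in\sigma(y)$ with $\|\zeta\|\le1$ has $\mathrm{dist}(\zeta,E)<\mu$. As $r$, $h$, $E$, $\mu$ and the ball vary, these sets form one definable family. Choose $N$ larger than the bound on their number of cells.

If case 2 fails, all the points $y_k$ lie in $Z$, and two of them lie in one cell. Join these two by a path $y_0$ in that cell, taken from a fixed definable family.

Each normalized coordinate of $z\circ y_0$ is continuous, has range of length at most 6, and has boundedly many monotone pieces. The sum of the total variations of these coordinates is therefore bounded, and is a definable function of the endpoint. Reparametrizing by it, we may assume that $z\circ y_0$ is Lipschitz on $[0,1]$ with a uniform constant $C_3$.

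Take $C_0\ge C_3$ and $M=\mu^{-1/2}\ge C_3$. Outside a set of measure $C/M$, the vector $(z\circ y_0)'/M$ lies in $\sigma(y_0)$ and has norm at most 1. By the definition of $Z$, it is within $\mu$ of $E$. Integrating,
$$\mathrm{dist}\big(z(y_0(1))-z(y_0(0)),E\big)\le M\mu+C_3C/M=(1+C_3C)\,\theta/C_0 .$$
For large $C_0$ this is case 1. □

### C.3 PROOF OF LEMMA B.9

Let $P(\ell,M,U)$ be the statement that for all $y_1,\dots,y_m\in X$ there are $u_1,\dots,u_m$ with
$$|u_i|\le U,\qquad|u_i-u_j|\le M|y_i-y_j|,\qquad|\langle g,u_i\rangle-1|\le M|F(y_i)-\ell|\quad(g\in\mathcal G(y_i)). \tag{8}$$
This statement is definable and is monotone in $M$ and $U$.

**Near one value.** Fix $\omega\in\mathbb R$ and write $a=|\ell-\omega|$. We claim that $P(\ell,B/a,2a^{\beta-1})$ holds for some $B>0$ and $\beta\in(0,1/2]$, and all small $a>0$. We treat each side of $\omega$ separately.

Let $U_B(\ell)\in[0,\infty]$ be the infimum of those $U$ for which $P(\ell,B/a,U)$ holds. Where $U_B(\ell)>1$, choose points $y_i(\ell)$ witnessing failure at $U=\min\{U_B(\ell)/2,1/a\}$. Make this choice definably in $(B,\ell)$.

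Let $f$ be a coordinate of $y_i-y_j$, or the function $F(y_i(\ell))-\ell$. Lemma C.2 applies with a constant $C$ independent of $B$. Fix $B>C$. The inequality $|f'|>(B/a)|f|$ cannot hold throughout an interval $0<a<a_1$, since that would give $a_1\le Ca_1/B$. By definability it fails for all small $a$.

By definability again, either $U_B\le1$ for all small $a$, which proves the claim, or $U_B>1$ for all small $a$. In the latter case, the vectors $u_i=y_i'(\ell)$ satisfy the last two conditions of Eq. 8 for almost every small $a$, and hence for every small $a$. They must then violate the first:
$$\max_i|y_i'(\ell)|>\min\{U_B(\ell)/2,\ 1/a\}.$$
The curves $y_i$ are bounded. Their Puiseux expansions give $|y_i'|\le a^{\beta-1}<1/a$ for some $\beta\in(0,1/2]$ and all small $a$. Hence $U_B<2a^{\beta-1}$, proving the claim.

**All values.** Cover the compact set $F(X)$ by finitely many such neighborhoods, each of radius at most 1. Let $V$ be their centers, and take the largest $B$ and the smallest $\beta$. By monotonicity, $P(\ell,B/a,2a^{\beta-1})$ holds with $a=\mathrm{dist}(\ell,V)$ for every $\ell\in F(X)\setminus V$.

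Apply Theorem C.1 to the sets defined by the first and third conditions of Eq. 8. Multiplying the resulting field by $a$ proves Lemma B.9. □

## D CONVEX LAYERS

The constant in Theorem B.1 hides the width. Convexity, as for a softmax layer on fixed features, removes this dependence.

**Theorem D.1** (Width-free bound). *Let $F$ be convex with a minimizer $x^*$. Suppose $\mathbb E[\hat g_t\mid\text{past}]\in\partial F(x_t)$ and $\mathbb E|\hat g_t|^2\le G^2$ for all $t$. Put $R=|x_0-x^*|$. In $T$ steps of size $\eta$, the expected number of rehashes of all neurons together is at most*
$$4(1+\log_2T)^2\,\frac{R^2+\eta^2G^2T}{\lambda^2}.$$

*Proof.* Let $f_t=\mathbb EF(x_t)-F(x^*)\ge0$ and $1\le l\le T$. Expanding the squared distances to $x_s$ and to $x^*$, and using convexity, gives
$$\mathbb E|x_{s+l}-x_s|^2\le2\eta\sum_{j<l}(f_s-f_{s+j})+\eta^2G^2l,\qquad2\eta\sum_{s<l}f_s\le R^2+\eta^2G^2l .$$
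Sum the first inequality over $s<T$. The loss terms telescope to at most $2\eta l\sum_{s<l}f_s$, so
$$\sum_{s<T}\mathbb E|x_{s+l}-x_s|^2\le2l\,(R^2+\eta^2G^2T).$$

Take a randomly shifted dyadic grid with $J=1+\lfloor\log_2T\rfloor$ scales. A given window of dyadic length $l$ belongs to it with probability $1/l$. The squared increments over all grid windows in $[0,T]$ thus have expected sum at most $2J(R^2+\eta^2G^2T)$.

Each interval between rehashes of a neuron is a union of at most $2J$ grid windows. By Cauchy–Schwarz, that neuron's squared increments on them sum to at least $\lambda^2/(2J)$. Summing over rehashes and neurons proves the bound. □

## E RELATED WORK

### E.1 DYNAMIC INDEXES FOR TRAINING

SLIDE (Chen et al., 2020) retrieves active neurons by hashing. MONGOOSE (Chen et al., 2021) adds learned hash functions and a scheduler adapted from Cohen et al. (2019). Its analysis takes slow change as a hypothesis and exploits batching. We derive slow change from the training dynamics, using cancellation between steps.

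### E.2 CONVERGENCE OF THE ITERATES

For smooth losses satisfying a Łojasiewicz inequality, Tadić (2015) proved convergence of bounded SGD iterates for $p>3/4$. Dereich & Kassing (2021) reached $p>2/3$. The time scale $\eta^{-2}$ appears in the analysis of Li et al. (2022), which assumes a nondegenerate manifold of minimizers. We make no assumption on the critical set.

For nonsmooth definable losses, Davis et al. (2020) and Bolte & Pauwels (2021) showed that the loss converges and that limit points are critical. Ríos-Zertuche (2022) showed that the chain rule alone does not force the iterates to converge. The closest work is that of Lai & Song (2025). They use Lipschitz stratifications to bound the diameter of subgradient sequences, and deduce convergence for steps of order $1/t$.

### E.3 SOURCES OF THE TECHNIQUES

Lipschitz fields along which a function has bounded logarithmic derivative come from the theory of Lipschitz stratification (Mostowski, 1985; Parusiński, 1994). We obtain the fields we need from the finiteness principle instead. Selecting a worst curve and differentiating it follows Kurdyka (1998). The bisection in Lemma B.7 is the estimate of Young (1936). The use of an earlier iterate as comparator in Section D follows Shamir & Zhang (2013).

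## F DISCUSSIONS

For a fixed network and dataset, bounded SGD with unbiased gradients moves a macroscopic distance only about once every $\eta^{-2}$ steps, apart from a bounded amount of descent and a factor $T^\epsilon$. This supports the use of indexes that are expensive to build or learn.

The nonconvex constants are not explicit and may be enormous, so Theorems B.1 and B.2 do not predict rehash counts at a given width. The analysis does not cover adaptive optimizers, or the bias caused by an index that misses active neurons. It remains open whether $T^\epsilon$ can be replaced by a power of $\log T$, and which nonconvex architectures admit constants polynomial in their size.
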